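# Reordering the Input: A Complexity Dichotomy for Parsing in Optimality Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Tesar (1995) showed that a fixed Optimality Theory grammar can be parsed efficiently when its constraints are local and GEN keeps the input in order. Here GEN may also reorder segments, though not copy or fuse them. LINEARITY counts reversed pairs, and CONTIGUITY counts broken adjacencies.

Parsing then becomes NP-hard for a single fixed grammar. One example is ordinary (C)V(N) syllabification. Another needs only a list of six feet and the ranking FILL >> PARSE >> LINEARITY.

All 24 orders of PARSE, FILL, LINEARITY and CONTIGUITY are classified, for grammars whose other constraints are local markedness constraints. In 13 orders, some grammar with regular position structures is NP-hard to parse. In the other 11, every grammar with regular or context-free position structures can be parsed in polynomial time.

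The hardness depends on strict domination. If the ranking is replaced by fixed nonnegative rational weights, positive on LINEARITY, parsing takes linear time in the regular case and cubic time in the context-free case.

## Chapter 1. Introduction

The case for the tractability of Optimality Theory (Prince and Smolensky 1993) rests on holding the grammar fixed. Finding an optimal candidate is hard when the grammar is part of the problem instance (Eisner 1997). But a speaker uses one grammar, and for one grammar Tesar (1995) and Ellison (1994) give fast algorithms.

Tesar (1995, §5.1.2) singles out two assumptions of his algorithms for further study, input ordering and locality. He notes that they are sufficient, and that no necessary conditions are known. The ordering assumption has two parts: the input is a sequence, and GEN keeps it in order. Phonologists have largely given up the second part. Since McCarthy and Prince (1995), order has been protected by violable constraints, and metathesis occurs when they are dominated (e.g., Hume 1998). This paper determines what that change costs.

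### 1.1 Optimality Theory with Reordering

#### 1.1.1 Descriptions

Fix a finite alphabet Σ. An input is a string of n letters, and each occurrence of a letter is a *segment*.

**(1) Def.** A *position grammar* is a context-free grammar Γ with nonempty language. Its terminals are types of position, each with a set of letters permitted to fill it. Γ is *regular* if it is right-linear.

**(2) Def.** A *description* of an input is a derivation tree of Γ, together with a one-to-one placement of some input segments into positions that permit them. The remaining segments are *unparsed*, and the remaining positions are *unfilled*. The *surface string* lists the contents of the positions from left to right, writing □ for an unfilled position.

This is Tesar's GEN without the requirement that the placement preserve order.

#### 1.1.2 Constraints and Rankings

**(3) Def.** A *local* constraint assigns a nonnegative integer number of marks to each use of a production. That number depends only on the production and on the letters or □'s in its terminals. A local constraint is *structural* if replacing a letter by □ never increases its marks.

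Markedness constraints such as ONS and NOCODA are structural. So is a ban on a given letter in a given position. In this paper, "local markedness constraint" means structural constraint.

**(4) Def.** The four *faithfulness constraints* assign marks as follows.

| Constraint | One mark for each |
|---|---|
| PARSE | unparsed segment |
| FILL | unfilled position |
| LIN | *inversion*: a pair of parsed segments placed in the reverse of their input order |
| CONTIG | j ≥ 2 such that segments j−1 and j do not occupy consecutive positions, in that order |

PARSE and FILL correspond to McCarthy and Prince's MAX and DEP, and LIN to their LINEARITY. CONTIG is the adjacency version of CONTIGUITY (cf. Kenstowicz 1994). FILL is local but not structural.

**(5) Def.** A *grammar* consists of a position grammar and a total ranking of the four faithfulness constraints together with finitely many further local constraints. A description is *optimal* if its vector of marks, listed in ranking order, is lexicographically least. The *parsing problem* for the grammar is to compute an optimal description of a given input.

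Table 1 shows metathesis in a simple syllable grammar. Angle brackets enclose unparsed segments.

**Table 1.** Some descriptions of /V₁C₂/

| | ONS | FILL | PARSE | LIN | CONTIG |
|---|---|---|---|---|---|
| ☞ .C₂V₁. | | | | 1 | 1 |
| ⟨V₁⟩⟨C₂⟩ | | | 2 | | 1 |
| .□V₁.⟨C₂⟩ | | 1 | 1 | | 1 |
| .V₁C₂. | 1 | | | | |

### 1.2 The Results

Throughout, the grammar is fixed and only the input string varies. Operations on mark counts take unit time.

**(6) Theorem** Fix an order of the four faithfulness constraints. Consider the grammars that have this order and whose other constraints are structural, ranked anywhere.

(a) If CONTIG >> LIN, or if FILL >> PARSE >> LIN, then one of these grammars has a regular position grammar and an NP-hard parsing problem. Even computing the surface string of an optimal description is NP-hard.

(b) For every other order, each of these grammars can be parsed in polynomial time.

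Part (a) covers 13 orders and part (b) covers 11. Unless P = NP, the theorem therefore says exactly which orders guarantee efficient parsing.

Harmonic Grammar (Legendre, Miyata and Smolensky 1990) minimizes a weighted sum of marks instead. Under that evaluation the hard cases disappear.

**(7) Theorem** Replace the ranking of any grammar by fixed nonnegative rational weights, with a positive weight on LIN. Then an optimal description can be computed in time O(n) if Γ is regular, and O(n³) in general.

### 1.3 Overview

Chapter 2 gives the algorithms. Chapter 3 proves hardness for FILL >> PARSE >> LIN. Chapter 4 proves hardness for CONTIG >> LIN, completes the proof of (6), and discusses related work. Both reductions start from the NP-complete Vertex Cover problem (Karp 1972): given a graph and a number k, decide whether some set of k vertices meets every edge. Chapter 5 concludes.

## Chapter 2. Parsing: The Tractable Cases

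### 2.1 The Main Idea

A parser that builds the surface string from left to right must remember which segments it has used. In general there are 2ⁿ possibilities. Two situations reduce that number. If no segment crosses many others, a small buffer is enough. If the set of parsed segments is known and equal letters never cross, it is enough to count how many copies of each letter have been used.

### 2.2 Formal Analysis

Three standard facts are needed. Costs here are nonnegative numbers, or vectors of nonnegative integers ordered lexicographically.

- A fixed context-free grammar and a finite automaton or transducer, both with costs, have a product grammar of polynomial size. Its derivations correspond to matching pairs of a derivation and a run, with costs added (Bar-Hillel, Perles and Shamir 1961). If the grammar is regular, the product can be taken to be regular.
- A cheapest derivation in a context-free grammar can be found in polynomial time, in the form of one best production for each non-terminal (Knuth 1977).
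- For a fixed grammar, dynamic programming finds a cheapest derivation of a given string in linear time in the regular case and cubic time in general (see Tesar 1995, chapters 2 and 3).

**(8) Lemma** If LIN >> CONTIG, no optimal description inverts two occurrences of the same letter.

*Proof*

Exchange two such occurrences. PARSE and the local constraints are unaffected, and the inversion between the two disappears. A third segment lying between them in both orders loses two inversions. Any other segment has the same number of inversions with the pair as before. Thus LIN decreases, and only the lower-ranked CONTIG can increase. ∎

#### 2.2.1 Bounded Metathesis

**(9) Lemma** Fix a ranked or weighted grammar and a number b. Suppose that in every optimal description each segment belongs to at most b inversions. Then parsing takes time O(n) if Γ is regular, and O(n³) in general.

*Proof*

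Construct a transducer that reads the input from left to right and keeps a buffer of at most b+1 letters, in input order. It has four moves:

1. Skip the next segment, incurring a PARSE mark.
2. Append the next segment to the buffer.
3. Write □.
4. Remove and write a buffered segment, incurring one LIN mark for each segment before it in the buffer.

The buffer must be empty at the end. Each inversion is charged exactly once, when its later input segment is written.

For each buffered segment and for the next unread segment, the state also records whether its input predecessor is in the buffer, is the last symbol written, or is neither. A segment other than the first incurs a CONTIG mark if it is skipped, or if it is written when its predecessor is not the last symbol written. There are finitely many states.

The placement in any optimal description can be produced by reading only as far as the next segment x to be written. Every other segment then in the buffer is inverted with x, so the buffer is large enough.

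Take the product with Γ, letting each position match □ or a permitted letter and charging the local marks. The result is a fixed grammar, whose cheapest derivation of the input gives an optimal description. ∎

*Proof of Theorem (7)*

Remove a parsed segment from its position and leave the position unfilled. This adds one PARSE mark, at most two CONTIG marks, and a bounded number of local marks. Their total weight is at most a constant c. It also removes all inversions of that segment. So in an optimal description no segment has more than c/w inversions, where w is the weight of LIN. Apply (9). ∎

**(10) Theorem** If LIN dominates both PARSE and CONTIG, parsing takes time O(n) if Γ is regular, and O(n³) in general.

*Proof*

Every constraint above LIN is local. Start with an optimal description. Whenever a non-terminal repeats along a path, replace the upper subtree by the lower one, leaving the lost segments unparsed. No local constraint gains marks.

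The process ends with a description having at most b positions, where b depends only on Γ. This description is no worse on any constraint above LIN, and it has at most b² inversions. Hence the optimal description also had at most b² inversions. Apply (9). ∎

#### 2.2.2 Unbounded Metathesis

**(11) Lemma** Suppose that every constraint dominating PARSE is structural. There is a constant b such that, for each letter, an optimal description parses either all of its occurrences or at most b of them.

*Proof*

The argument follows Ogden (1968). Let Γ have κ non-terminals and right-hand sides of length at most ρ, where ρ ≥ 2. Set b = ρ^κ. Suppose more than b positions hold the letter a, while some a is unparsed.

Descend from the root, always choosing a child with the most a's beneath it. At each step the count drops by a factor of at most ρ, and it ends at 1. So it drops at more than κ nodes, and two of those nodes have the same label. Let U be the subtree of the upper node with the subtree of the lower node removed. Then U contains a position holding a.

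Deleting U gives another description. By optimality, U therefore incurs no marks from any constraint above PARSE.

Now insert a second copy of U. Leave all its positions unfilled except one that held a, and place the unparsed a there. The constraints above PARSE are structural, so they assign the copy no marks. PARSE improves, contradicting optimality. ∎

**(12) Theorem** If LIN >> CONTIG and every constraint dominating PARSE is structural, parsing takes polynomial time.

*Proof*

By (11), there are O(n^{b|Σ|}) possibilities for the set A of parsed segments. Try each one. By (8), the occurrences of each letter in A are written in input order.

Build an automaton whose state gives the last symbol written and the number of occurrences of each letter written so far. It has O(n^{|Σ|}) states and accepts when all of A has been written. It may always write □. Writing a letter uses the next occurrence j of that letter in A. This costs one LIN mark for each unwritten member of A before j. It also costs one CONTIG mark if j ≥ 2 and the last symbol written was not segment j−1. The state determines both costs.

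The PARSE and CONTIG marks charged to unparsed segments depend only on A. Take the product with Γ, find a cheapest derivation, and choose the best result over all A.

Break ties in favor of fewer nodes, using one extra lowest-ranked cost. The chosen tree then has no removable part U, as in (11), that is free of input segments, since removing it would add no marks. So the tree has size O(n) and can be written out. ∎

## Chapter 3. Hardness: Metathesis with Deletion

### 3.1 The Grammar

The alphabet is {`t`, `u`, `a`, `i`, `m`, `n`, `p`, `s`}. There is one type of position for each letter, permitting only that letter. The position grammar generates all sequences of the following six feet:

**(13)** `tu`  `nima`  `inam`  `pima`  `ipam`  `pimas`

The foot `tu` is *short*, and the others are *long*. The ranking is FILL >> PARSE >> LIN >> CONTIG, with no other constraints. CONTIG only breaks ties and could be omitted.

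**(14) Theorem** For this grammar, computing the surface string of an optimal description is NP-hard.

### 3.2 The Main Idea

The short feet act as a clock. Suppose a segment is preceded in the input by 100 `u`'s and 200 `t`'s. If it is placed after z short feet, it crosses |z−100| + |z−200| of those letters. Every time z between 100 and 200 is equally good. So two neighbors in the input can land far apart on the surface, at no extra cost.

The input will supply two copies of each needed `a` and `i`, one of which must be deleted. The choice of copy passes a bit from a foot at one end of such a window to a foot at the other end. Chains of these connections carry a set of vertices through the word, while the letters `s` test it against the edges.

### 3.3 Formal Analysis

#### 3.3.1 The Input

Let the graph have vertices 1, …, ℓ and edges e₁, …, e_g, with g ≥ 1. For 1 ≤ r ≤ g and 1 ≤ v ≤ ℓ, call j = rℓ + v the *site* of vertex v in *row* r. There are R = gℓ sites, and the largest is Q = (g+1)ℓ.

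Each site j owns six segments. Three are *early*: two `i`'s, and a consonant that is `p` if v ∈ e_r and `n` otherwise. Three are *late*: two `a`'s and an `m`. Each row owns one `s`. These Z = 6R + g segments are called *special*. Put

B = Z²,  D = (Q² + 1)B,  S = 40D.

Table 2 gives each special segment a label (k, h) and a surcharge δ, with 0 ≤ δ ≤ D. A bracketed condition has value 1 if it holds and 0 otherwise.

**Table 2.** The special segments

| Segment | k | h | δ |
|---|---|---|---|
| first `i` of site j | j | 1 | (Q−j)B |
| `n` or `p` of site j | j | 2 | 0 |
| first `a` of site j | j−ℓ | 3 | (j−ℓ)B |
| second `i` of site j | j | 4 | (Q−j)B + [j is in row g] |
| `m` of site j | j−ℓ | 5 | 0 |
| second `a` of site j | j−ℓ | 6 | (j−ℓ)B |
| `s` of row r | rℓ + ½ | 0 | 0 |

The *window* of a special segment is the interval [lo, hi], where

lo = kS − (7−h)D,  hi = (k+ℓ)S + hD + δ.

It contains [kS, (k+ℓ)S] and extends at most 7D beyond each end. Its length is ℓS + 7D + δ.

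List the special segments in lexicographic order of (k, h). Along this list, lo and hi are positive integers and are nondecreasing. We can therefore insert `u`'s and `t`'s so that each special segment is preceded by exactly lo `u`'s and hi `t`'s. Finally, append enough of each to bring both totals to (Q+ℓ+1)S. This is the input. Its length is polynomial in the size of the graph.

#### 3.3.2 The Optimal Descriptions

Each long foot uses one `m`, one `a` and one `i`. The input has R `m`'s, 2R `a`'s and 2R `i`'s. A description satisfying FILL therefore has at least 2R PARSE marks. If it has exactly 2R, then it has R long feet and parses everything except R `a`'s and R `i`'s.

**(15) Def.** A description is *orderly* if it satisfies FILL, has 2R PARSE marks, and inverts no equal letters. Its long feet are then numbered from left to right by the sites ℓ+1, …, Q. The *time* z_j of foot j is the number of short feet before it. An orderly description is *canonical* if:

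(a) every segment of foot j other than `s` belongs to site j;

(b) the `s` of row r is in a foot of row r;

(c) the time of each long foot lies in the windows of all its segments.

Canonical descriptions exist. Build each foot j as `nima` or `pima` from the segments of site j, add `s` to one `pima` in each row, and set z_j = jS. Hence, by (8), every optimal description is orderly.

**(16) Lemma** There is a number c, depending only on the input, such that every orderly description satisfies

LIN = c + Σδ + 2Σd + X.

The sums run over parsed special segments. Here d is the distance from the time of the segment's foot to the segment's window, and X is the number of inversions among special segments.

*Proof*

The q-th short foot contains the q-th `t` and the q-th `u`. So the number of inversions among these letters is fixed. A special segment placed at time z has |z−lo| + |z−hi| = (hi−lo) + 2d inversions with them. Finally, hi−lo−δ is the same for all special segments, and exactly 4R + g of them are parsed. ∎

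**(17) Lemma** Every optimal description is canonical.

*Proof*

In a canonical description, the surcharges of each long foot total (Q−j)B + (j−ℓ)B = RB, plus at most 1 in the last row. Also X + ℓ < B. Hence its value of LIN − c is less than (R²+1)B, and the same holds for an optimal description.

Since (R²+1)B ≤ D, every d in an optimal description is less than D. A segment with label (k, h) in foot j therefore satisfies

k − 1/5 ≤ z_j/S ≤ k + ℓ + 1/5.

The `m`'s are in order, so foot j has the `m` of site j. This gives z_j/S ≤ j + 1/5. The `n` or `p` of foot j must then come from a site at most j. These consonants are assigned to the feet bijectively, so each comes from site j itself. Consequently |z_j/S − j| ≤ 1/5, and every segment of foot j has

j − ℓ − 2/5 ≤ k ≤ j + 2/5.

For the `s` of row r, this says rℓ + 1 ≤ j ≤ rℓ + ℓ, which is (b).

It also says that the `i` of foot j comes from a site at most j, and the `a` from a site at least j. Their surcharges are thus at least (Q−j)B and (j−ℓ)B. If either comes from another site, its surcharge is larger by at least B. That would give Σδ ≥ (R²+1)B, which is impossible. This proves (a).

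Given (a) and (b), moving every foot j to time jS makes every d zero and leaves the other terms of (16) unchanged. So optimality implies (c). ∎

#### 3.3.3 Reading Off a Vertex Cover

In a canonical description, set x_j = 1 if foot j is `nima`, `pima` or `pimas`, and x_j = 0 otherwise. Set γ_j = 0 if the first `i` of site j is parsed, and γ_j = 1 if the second is. Define α_j in the same way for `a`.

**(18) Lemma** On canonical descriptions, LIN equals a constant plus

E = Σ_j ([γ_j ≠ x_j] + [α_j ≠ x_j]) + Σ_{j not in row g} [γ_j = 1 and α_{j+ℓ} = 0] + Σ_{j in row g} γ_j.

*Proof*

The last sum is the variable part of Σδ. It remains to compute X.

Early segments of different sites are never inverted with each other. The same is true of late segments. The two parsed early segments of site j are inverted exactly when γ_j ≠ x_j. Its two parsed late segments are inverted exactly when α_j ≠ x_j.

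Now take an early segment of site j and a late segment of site j′. The early one comes first on the surface exactly when j ≤ j′. Unless j′ = j + ℓ, their input order is also independent of all choices, so these pairs contribute a constant.

When j′ = j + ℓ, the six segments concerned have the input order `i n a i m a` (or the same with `p`). On the surface the early ones come first. The only possible inversion is between the first `a` and the second `i`. This gives the middle sum.

Finally, suppose the `s` of row r ends foot j. It is inverted with the early segments of sites rℓ+1, …, j and with the late segments of sites j+1, …, rℓ+ℓ. That is 2ℓ inversions for every j in the row. The `s`'s are not inverted with each other. ∎

*Proof of Theorem (14)*

Given a canonical description, let Y be the set of vertices having x_j = 1 at one or more of their sites. Every row contains a foot `pimas`, whose `p` belongs to an endpoint of that row's edge. So Y is a vertex cover.

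For v ∈ Y, let j be the last site of v with x_j = 1. If γ_j = 0, the first sum in E gains 1. If γ_j = 1 and j is in row g, the last sum gains 1. Otherwise γ_j = 1 and x_{j+ℓ} = 0, and either value of α_{j+ℓ} costs 1. Different vertices are charged to different terms. Thus E ≥ |Y|.

Conversely, take any vertex cover. Set x_j = γ_j = α_j = 1 at the sites of its vertices, and 0 elsewhere. Give each `s` to a covering endpoint in its row, and set z_j = jS. This is a canonical description in which E is the size of the cover.

By (17) and (18), the set Y of an optimal description is therefore a minimum vertex cover. The surface string determines Y, because x_j = 1 exactly when the corresponding `m` is followed by `a`. ∎

## Chapter 4. Hardness: Metathesis of Blocks

### 4.1 The Grammar

The *(C)V(N) syllable grammar* has a regular position grammar generating sequences of syllables. Each syllable has an optional onset, a nucleus and an optional coda. An obstruent C may fill an onset, a vowel V a nucleus, and a nasal N an onset or a coda. The constraints are ONS, NOCODA and the four in (4).

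**(19) Theorem** Parsing the (C)V(N) syllable grammar is NP-hard under every ranking in which PARSE and FILL are the two highest constraints and CONTIG >> LIN. If there are two vowels, treated alike by the grammar, then computing an optimal surface string is NP-hard as well.

### 4.2 The Main Idea

With equally many C's, V's and N's, the surface string must be CVN.CVN.…. CONTIG cuts the input into blocks that have to move whole. Exchanging two adjacent blocks costs the product of their lengths.

Very long blocks therefore stay in place and act as walls. The others are tokens that must be carried into the gaps between walls, each at its own cost per unit distance. A gap that needs CV can take one token, or a C token and a V token. That choice encodes a bit.

### 4.3 Formal Analysis

#### 4.3.1 The Token Problem

**(20) Def.** An instance of the *token problem* has slots 1, …, K, each with a *demand* that is empty or one of V, CV, VN. It also has tokens. Each token has a *type* among C, V, N, CV, VN, a *home* slot, and a nonnegative integer weight written in unary.

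A *filling* puts every token in a slot so that the types in each slot, suitably ordered, spell its demand. Its *cost* is the sum, over tokens, of weight times distance from home.

**(21) Lemma** Computing the least cost of a filling is NP-hard. This holds for instances that have a filling and contain both a CV slot and a VN slot.

*Proof*

Take a graph with vertices 1, …, ℓ and edges e₁, …, e_g, with g ≥ 1, and a number 1 ≤ k ≤ ℓ. Put T = 16ℓ and K = (2g+1)T.

*Slots.* There are rows r = 0, …, 2g. The *site* of vertex v in row r is slot rT + 4v for even r, and slot rT − 4v for odd r. Each site has demand CV. The slot immediately after a site is its *spare*. In row 2q, for 1 ≤ q ≤ g, the spares of the two endpoints of e_q have demand VN. All other spares have demand V. All remaining demands are empty.

Give each site y, belonging to vertex v, two numbers:

- a_y = T/2 − 4v, except that a_y = T in row 2g;
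- b_y = T/2 + 4v, except that b_y = T in row 0.

Let f(x) = x(2T − x). Then 0 < f(x) ≤ T² for 0 < x ≤ T.

*Tokens.* There are four kinds.

1. *Links.* For each r < 2g and each v, there is a token with home (r + ½)T. Its distance to the site of v is the same in rows r and r+1. Call that distance its *reach* ρ. For even r, its type is C and ρ = T/2 − 4v. For odd r, its type is CV and ρ = T/2 + 4v. Its weight is 2(T − ρ).
2. *Guards.* Each site y is the home of a V token of weight β_y = f(a_y) − f(b_y) + T². This weight is positive.
3. *Edge tokens.* Each edge has a VN token of weight 1, whose home is midway between that edge's two VN slots.
4. *Free tokens.* These have weight 0 and home 1. There are k of type C, ℓ−k of type CV, g of type N, and gℓ+k−g of type V. Give the free C and CV tokens reach ρ = T.

A filling exists. There are as many C and CV tokens together as there are sites. There are as many N and VN tokens together as there are VN slots. The V tokens exactly supply what remains.

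In a filling, call a site *whole* if it holds a CV token, and *split* otherwise. Every site holds exactly one C or CV token, and these tokens fit nowhere else. The number of whole sites is always gℓ + ℓ − k.

*A lower bound on the cost.* Suppose site y holds a C or CV token of reach ρ. Put x = a_y for type C, and x = b_y for type CV.

For a link, the distance traveled is exactly x if y is in one of the link's two rows. Otherwise it exceeds T, and so exceeds x. For links and free tokens alike, the cost is therefore at least

2(T − ρ)x = f(x) − ρ² + (x − ρ)² ≥ f(x) − ρ².

A link attains this last bound exactly at the two sites of its own vertex in its own rows. A free C token attains it exactly in row 2g, and a free CV token exactly in row 0.

The guard of a split site costs at least 0. The guard of a whole site y must leave home. It costs at least β_y, with equality exactly in the spare of y, since no other slot at distance 1 has a demand.

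The token of an edge {v, v′} costs at least 2|v − v′|, with equality exactly in one of its own two VN slots.

Add these bounds. Apart from the terms −ρ², a split site and its guard contribute f(a_y). A whole site and its guard contribute f(b_y) + β_y = f(a_y) + T². Every filling therefore costs at least

Λ = Σ_y f(a_y) + (gℓ + ℓ − k)T² − Σρ² + Σ_{edges} 2|v − v′|,

where Σρ² runs over all C and CV tokens. A filling costs exactly Λ if and only if every token attains its bound.

*Cost Λ gives a cover.* Let Y_r be the set of vertices whose sites in row r are split. For even r < 2g, the C link makes each vertex split in row r or row r+1. The CV link makes it whole in row r+1 or row r+2. Thus Y_{r+2} ⊆ Y_r. All free CV tokens are in row 0, so |Y₀| ≤ k.

The token of e_q occupies the spare of one of its endpoints v in row 2q. The guard of that site is then not in its spare, so the site is split. Hence v ∈ Y_{2q} ⊆ Y₀. Thus Y₀ is a vertex cover.

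*A cover gives cost Λ.* Let Y be a cover of size exactly k. In even rows, split the sites of Y. In odd rows, split the other sites. Each link then has exactly one suitable site at which it attains its bound. The free C and CV tokens complete rows 2g and 0.

Leave the guards of split sites at home, and move the other guards to their spares. Put each edge token in the spare of an endpoint in Y, in that edge's row. The free V and N tokens fill what remains. Every bound is attained. ∎

#### 4.3.2 From Tokens to Strings

A *run* is a substring of CVNCVN…. It *starts at* its first letter and *ends at* the letter that would come next. The *blocks* of an input are its maximal runs. An *arrangement* is an ordering of the blocks that spells a power of CVN.

**(22) Lemma** Given an instance as in (21), one can construct in polynomial time an input with the following properties. Every block has length at least 3, an arrangement exists, and any arrangement with fewest inversions determines a filling of least cost.

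*Proof*

Let H be a multiple of 3 and L a larger integer, both fixed below. Represent a token of type σ and weight w by the run that begins with σ and has length wH + 3 + |σ|. It starts and ends where σ does.

Take runs W₀, …, W_K, the *walls*, so that slot x lies between W_{x−1} and W_x. If that slot has nonempty demand σ, let W_{x−1} end where σ starts, and let W_x start where σ ends. For an empty demand, use C for both. Let W₀ start at C and W_K end at C. Each wall can meet these conditions with length L, L+1 or L+2. Regard the two ends of the word as extra slots with empty demand.

List the walls in order, with each token in its home slot. Between every two neighbors in this list, insert a *separator*. This is a run of length 3 starting at a letter that differs both from the end of its left neighbor and from the start of its right neighbor. The result is the input. Its blocks are exactly the walls, tokens and separators.

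Every filling gives an arrangement. The walls and tokens spell a power of CVN. Because there are CV and VN slots, there is a block boundary at each of the three letters, so all separators can be inserted.

Conversely, take an arrangement with the walls in order. In each slot, the types of the tokens concatenate to a run with the same start and end as the demand. Its length is congruent modulo 3 to the length of the demand, which is at most 2. So it is at least as long as the demand. Since a filling exists, the total length of all types equals the total length of all demands. Equality therefore holds in every slot, and we obtain a filling.

It remains to compare costs. Let m be the number of tokens and separators, and choose H > 5m(K+1) + 1. Let M be their total length, and choose L > 2M(K+1) + M². Both can be taken of polynomial size.

Suppose the walls are in order. A block that moves a distance d crosses d walls, where d ≤ K+1. There are at most M² inversions not involving walls. Hence

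LIN = L(H·cost + ε₁) + ε₂, where 0 ≤ ε₁ ≤ 5m(K+1) and 0 ≤ ε₂ ≤ 2M(K+1) + M².

It follows that cost = ⌊LIN/(LH)⌋. Moreover,

LIN ≤ M(K+1)(L+2) + M² < L²,

whereas reversing two walls costs at least L². So an arrangement with fewest inversions keeps the walls in order, and its filling has least cost. ∎

*Proof of Theorem (19)*

Use the input of (22). Since it has an arrangement, it contains the same number q of each letter, and some description satisfies both PARSE and FILL.

Any such description has q syllables. The C's fill all the onsets, so the N's fill all the codas. Thus ONS and NOCODA do not distinguish among these descriptions.

In the string (CVN)^q, no input adjacency between different blocks can be preserved. So CONTIG is least exactly when all blocks are intact, that is, on arrangements. LIN then selects an arrangement with fewest inversions. Hardness follows from (21) and (22).

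Now suppose there are two vowels, *a* and *i*. Number the walls and the tokens of positive weight 1, 2, …, taking H large enough that each has room for a tag. Let the vowels of block number b begin with the sequence *a i a*ᵇ *i i a*, and let all other vowels be *a*. No marks change. The surface string now reveals the order of the numbered blocks, and that order determines the cost of the filling. ∎

#### 4.3.3 The Dichotomy

*Proof of Theorem (6)*

(a) Suppose first that CONTIG >> LIN. Use the position grammar generating (CVN)\*, with each position permitting only its own class of letters and with two vowels. Add the structural constraint STRUC, which assigns one mark to every position. Rank it immediately below CONTIG.

On the input of (22), an arrangement minimizes PARSE, FILL and CONTIG simultaneously. So an optimal description minimizes CONTIG and keeps every adjacency inside every block. Since blocks have length at least 3, it parses every segment. STRUC then excludes unfilled positions. Only arrangements remain, and the proof of (19) applies.

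The only other order in (a) is FILL >> PARSE >> LIN >> CONTIG. It is covered by (14).

(b) In the remaining orders, LIN >> CONTIG. If LIN >> PARSE, apply (10). Otherwise PARSE >> LIN, and PARSE >> FILL because the order is not in (a). Only structural constraints then dominate PARSE, and (12) applies. ∎

### 4.4 Other Work on the Complexity of Parsing

Eisner (1997, 2000), Wareham (1998) and Idsardi (2006) prove hardness results for generation, and Hao (2024) proves that universal generation is PSPACE-complete. In those results the grammar varies with the instance. Kornai (2006) objects to the constraints this requires in Idsardi's proof, and Heinz, Kobele and Riggle (2009) stress that fixed finite-state grammars remain efficient. In (14) and (19), the alphabet, GEN, the constraints and the ranking are all fixed.

Lamont (2023) argues that Optimality Theory with richer devices is not computable. Those devices lie outside the class studied here. I know of no earlier hardness result for a fixed grammar that combines local markedness with only the constraints in (4).

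Correcting one string to another by deletions and adjacent swaps is NP-hard over unbounded alphabets (Wagner 1975). It is polynomial over each fixed alphabet (Meister 2015; Barbay and Pérez-Lantero 2015). Lemma (8) and the letter counts used in (12) are familiar from that work. Theorem (14) shows that hardness returns over a fixed alphabet when the target is a fixed regular language and deletions are minimized first.

The proof of (7) uses a familiar property of Harmonic Grammar: finite weights limit how many violations of one constraint can be traded for a violation of another (see Pater, Bhatt and Potts 2007).

## Chapter 5. Conclusions

### 5.1 What Has Been Shown

Unless P = NP, order preservation cannot simply be dropped from Tesar's sufficient conditions. With local markedness and the faithfulness constraints of (4), exactly 11 of the 24 orders guarantee polynomial parsing without it.

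For Tesar's parsers, the ranking affects which description is found but not the complexity of finding it. That independence is lost. The syllable grammar is NP-hard under PARSE >> FILL >> CONTIG >> LIN, and polynomial when the last two constraints are exchanged. The grammar of Chapter 3 becomes polynomial when FILL and PARSE are exchanged. With fixed positive weights, both are parsed in linear time.

These are worst-case results. The hard inputs are long and artificial, and (6a) asserts that some grammar with a given order is hard, not that all are. The degree of the polynomial in (12) depends on the grammar.

### 5.2 Remaining Questions

A finer theory would classify individual grammars within the 13 hard orders. In particular, the Basic CV Syllable Theory with CONTIG >> LIN is not settled here, because Chapter 4 uses a third class of segments. Copying and fusion also remain to be treated. Finally, error-driven learning calls the parser on each hypothesized hierarchy. It is open whether a learner with a tractable target can always avoid intractable hypotheses on the way.
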